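\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Strong Converses for Memoryless Bi-Static ISAC\\ When the Radar Does Not Know the Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study integrated sensing and communication (ISAC) over a finite-alphabet memoryless channel without feedback, with a radar that knows the codebook but not the transmitted codeword. No general single-letter description of the tradeoff is known for such a radar. We show that strong converses hold nevertheless. When the radar estimates the state sequence, the closed rate-distortion region is the same for all average decoding error probabilities $\epsilon$ and excess-distortion probabilities $\delta$ with $\epsilon+\delta<1$. Outside this region, the probability that both tasks succeed decays exponentially. When the radar tests between two state distributions, the closed region of rates and Stein exponents is the same for all $\epsilon$ and false-alarm probabilities $\delta$ with $2\epsilon+\delta<1$. This condition is sharp in general, even for a radar that knows the codeword, which corrects an earlier statement. Both proofs pass to subcodes whose codewords agree in a small fraction of the positions. For estimation, the radar uses these positions to choose among candidate reconstructions. For detection, they form an influential coalition in the sense of Kahn, Kalai, and Linial.
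\end{abstract}

\section{Introduction}

In integrated sensing and communication (ISAC), one waveform carries a message from a transmitter (Tx) to a receiver (Rx) and also illuminates a scene for a radar. A radar next to the Tx can be told which waveform was sent. A distant or passive radar cannot. It observes an echo, perhaps together with a noisy reference signal, and the data act on it as interference.

Most information-theoretic results concern the first kind of radar, which we call \emph{informed}. Its capacity-distortion tradeoff was found in \cite{KCK,AKWC}, and its tradeoff between rate and detection exponents in \cite{WJ,Chang}. Ahmadipour, Wigger, and Shamai \cite{AWS} studied whether these tradeoffs improve when decoding may fail with probability $\epsilon$ and sensing with probability $\delta$. They stated strong converses for $\epsilon+\delta<1$, both for excess distortion and for Stein's exponent. Sturma and Wigger \cite{SW} extended the distortion result to encoders with output feedback. These proofs use the fact that an informed radar performs according to the type of the codeword.

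For an \emph{uninformed} radar the whole codebook matters, because the radar can exploit its structure without decoding it. Jiao \emph{et al.} \cite{Jiao} gave a multi-letter formula for the capacity-distortion function, single-letter bounds, and a solution for degraded channels. Their converses assume vanishing decoding error and an expected-distortion constraint. For detection by an uninformed terminal, bounds appear in \cite{Chang,KM}. We know of no strong converse for a general uninformed radar.

This paper asks whether the strong converses of \cite{AWS} need the radar to know the codeword. For finite alphabets and encoders without feedback, they do not. In the estimation problem we determine, in multi-letter form, the closed region for all $\epsilon,\delta<1$. It equals the vanishing-error region if $\epsilon+\delta<1$, and the tradeoff disappears otherwise (Theorem~\ref{th:dist}). In the detection problem the closed region equals the vanishing-error region if $2\epsilon+\delta<1$ (Theorem~\ref{th:stein}). The factor $2$ can be dropped when the hypothesis does not affect the channel to the Rx. In general it cannot, and \cite[Theorem~2]{AWS} fails as stated, for instance at $\epsilon=\delta=1/3$ (Proposition~\ref{pr:sharp}).

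The achievability proofs are routine, and the work lies in the converses. With no single-letter expression to aim for, we improve a code that succeeds occasionally into one that is reliable. The main step is to pass to a subcode whose codewords agree in a few positions, so that these positions become pilots.

Improving codes by the blowing-up lemma goes back to Ahlswede, G\'acs, and K\"orner \cite{AGK}, and for tests to Ahlswede and Csisz\'ar \cite{AC}. Strong converses without single-letter regions were obtained by Gu and Effros \cite{GE} for source networks with a super-source, and by Kosut and Kliewer \cite{KK} for broadcast channels. Two new difficulties arise here. First, blowing up gives the radar only a list of reconstructions. The Tx cannot point to the good one, since it sees neither the state nor the echo. We let the radar choose by empirical risk minimization \cite{DL} on random pilots. Second, if the channel has zero transition probabilities, neighboring echoes need not have comparable probabilities, and the usual bound on a blown-up test is unavailable. We then place the pilots on an influential coalition \cite{KKL,BKKKL}. Fixing a few coordinates of a code is also the mechanism of the wringing technique \cite{Dueck,Ahl}, where it serves to make two inputs nearly independent.

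\textit{Notation:} All alphabets are finite, logarithms are natural, and $H_{\mathrm b}$ is the binary entropy function. For $J\subseteq\{1,\dots,n\}$, $x_J$ is the restriction of $x^n$ to $J$. The proofs use a parameter $\rho\in(0,1/2]$ and the abbreviations
\begin{equation}\label{eq:par}
\eta:=e^{-n\rho^2/2},\qquad \psi:=H_{\mathrm b}(\rho)+\rho\log\max\{|\cX|,|\cY|,|\cZ|\}.
\end{equation}
Thus $\psi\to0$ as $\rho\to0$. The Hamming ball of radius $n\rho$ around a sequence is denoted by $\cB(\cdot)$. Since $\sum_{j\le n\rho}\binom nj\le e^{nH_{\mathrm b}(\rho)}$, such a ball in $\cY^n$ or $\cZ^n$ has at most $e^{n\psi}$ elements. Regions are subsets of $\mathbb R^2$, and negative rates and exponents are allowed for convenience.

\section{Distortion as a Sensing Measure}\label{sec:dist}

The message $M$ is uniform over $\{1,\dots,N\}$, where $N=\lceil e^{nR}\rceil$, and the Tx sends the codeword $X^n=x^n(M)$. The states $S^n$ are i.i.d.\ according to $P_S$ and independent of $M$. A memoryless channel $P_{YZ|XS}$ produces $Y^n$ at the Rx and $Z^n$ at the radar. We write $P_{Y|X}$ and $P_{Z|X}$ for its marginals averaged over $P_S$. The two terminals form
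\begin{equation}
\hat M=g(Y^n),\qquad \hat S^n=h(Z^n)=(h_1(Z^n),\dots,h_n(Z^n))\in\hat\cS^n.
\end{equation}
A \emph{code} consists of the codewords and the functions $g$ and $h$. For a distortion function $d$, normalized to take values in $[0,1]$, let
\begin{equation}
\dist(\hat s^n,s^n):=\frac1n\sum_{t=1}^n d(\hat s_t,s_t).
\end{equation}
A reference signal can be included in $Z$. In particular, replacing $Z$ by $(X,Z)$ gives the model of \cite{AWS}. Replacing $Y$ by $(Y,S)$ gives the model of \cite{Jiao}.

\begin{definition}
A pair $(R,D)$ is $(\epsilon,\delta)$-achievable if some sequence of rate-$R$ codes satisfies
\begin{equation}
\varlimsup_{n\to\infty}\Pr[\hat M\ne M]\le\epsilon,\qquad
\varlimsup_{n\to\infty}\Pr[\dist(\hat S^n,S^n)>D]\le\delta .
\end{equation}
The closure of the set of these pairs is $\cC_{\epsilon,\delta}$.
\end{definition}

Let $\cC$ be the closure of the set of pairs $(R,D)$ such that
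\begin{equation}\label{eq:C}
R\le\frac1b I(X^b;Y^b),\qquad D\ge\E\big[\dist(f(Z^b),S^b)\big]
\end{equation}
for some $b\ge1$, some pmf $P_{X^b}$, and some $f\colon\cZ^b\to\hat\cS^b$. This is the multi-letter region of \cite[Theorem~1]{Jiao}, written for our model. It is convex, as one sees by concatenating independent blocks. Let $C$ be the capacity of $P_{Y|X}$, and let
\begin{equation}\label{eq:Dmin}
D_{\min}:=\min_{x}\sum_z\min_{\hat s}\sum_s P_S(s)P_{Z|XS}(z|x,s)\,d(\hat s,s).
\end{equation}

\begin{theorem}\label{th:dist}
\begin{enumerate}
\item[(a)] If $(R,D)\notin\cC$, there is a $c>0$ such that, for all large $n$, every rate-$R$ code satisfies
\begin{equation}
\Pr\big[\hat M=M\text{ and }\dist(\hat S^n,S^n)\le D\big]\le e^{-cn}.
\end{equation}
\item[(b)] For all $\epsilon,\delta\in[0,1)$,
\begin{equation}
\cC_{\epsilon,\delta}=
\begin{cases}
\cC,&\epsilon+\delta<1,\\
\{(R,D)\colon R\le C,\ D\ge D_{\min}\},&\epsilon+\delta\ge1.
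\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (a) is proved in Section~\ref{sec:conv}. We deduce (b).

Let $\epsilon+\delta<1$. For an achievable pair, both tasks succeed with probability at least $1-\epsilon-\delta-o(1)$, so (a) gives $\cC_{\epsilon,\delta}\subseteq\cC$. Conversely, suppose that \eqref{eq:C} holds with strict inequalities. Draw the codewords independently, in i.i.d.\ blocks of law $P_{X^b}$, and apply $f$ to each block. The fewer than $b$ leftover symbols are arbitrary. Averaged over the codebook, the decoding error probability vanishes by the random coding theorem, and the excess-distortion probability vanishes by the law of large numbers. Hence their sum vanishes for some sequence of codebooks.

Let $\epsilon+\delta\ge1$, $0<R<C$, and $D>D_{\min}$, and let $x^*$ attain \eqref{eq:Dmin}. Map $\lfloor\epsilon N\rfloor$ messages to $(x^*,\dots,x^*)$, and send the others with a code of vanishing maximal error probability. The radar always applies the best per-symbol estimator for the input $x^*$. The two failure probabilities are asymptotically at most $\epsilon$ and $1-\epsilon\le\delta$. For $R\le0$, map the only message to $(x^*,\dots,x^*)$.

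For the converse in this case, $R\le C$ follows from Wolfowitz's strong converse \cite{CK}. No estimator has expected distortion below $D_{\min}$, even if it knows the inputs. So $D<D_{\min}$ implies $(0,D)\notin\cC$. Part (a), applied to each codeword as a one-message code, then shows that the excess-distortion probability tends to $1$.
\end{IEEEproof}

Every closed outer bound on $\cC$ therefore remains valid for all $\epsilon+\delta<1$. The proof of (a) uses the blowing-up lemma in the following form.

\begin{lemma}[From \cite{AGK,Marton}]\label{le:blow}
Let $\mu$ be a product pmf on a product of $n$ finite sets. If $\mu(\cA)\ge\eta$, then the set of points within Hamming distance $n\rho$ of $\cA$ has probability at least $1-\eta$.
\end{lemma}

Indeed, by \cite{Marton}, the distance to $\cA$ exceeds $r$ with probability at most $e^{-2(r-r_0)^2/n}$ whenever $r\ge r_0:=\sqrt{(n/2)\log(1/\mu(\cA))}$. Here $r_0\le n\rho/2$ and $r=n\rho$.

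\subsection{Strong Converse Proof}\label{sec:conv}

We first prove a bound that holds at every blocklength.

\begin{proposition}\label{pr:finite}
Let $n,k\ge1$ be integers and $\rho\in(0,1/2]$. Suppose that a code of length $n$ and rate $R$ satisfies $\Pr[\hat M=M,\ \dist(\hat S^n,S^n)\le D]\ge2\eta$. Then $(R',D')\in\cC$, where
\begin{align}
R'&:=(1-\eta)R-\frac{\rho^2}{2}-\psi-\frac{\log2+k\log|\cX|}{n},\label{eq:Rp}\\
D'&:=D+\rho+\eta+\sqrt{\frac{\psi}{2}}+\sqrt{\frac{n\psi}{2k}}.\label{eq:Dp}
\end{align}
\end{proposition}

\medskip
\textbf{Expurgation:}
Let $\cN$ be the set of messages for which both tasks succeed with conditional probability at least $\eta$. Then $2\eta\le|\cN|/N+\eta$, so
\begin{equation}\label{eq:size}
\log|\cN|\ge nR-n\rho^2/2.
\end{equation}
Let $\tilde M$ be uniform over $\cN$. From now on $X^n=x^n(\tilde M)$, and $Y^n,Z^n$ are the corresponding outputs. Draw positions $T_1,\dots,T_k$ uniformly from $\{1,\dots,n\}$, independently of each other and of everything else, and put
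\begin{equation}
U:=(T_1,\dots,T_k,X_{T_1},\dots,X_{T_k}).
\end{equation}
Conditioning on $U$ selects a subcode with at most $k$ pilots. Note that $U-X^n-(S^n,Y^n,Z^n)$ is a Markov chain.

\medskip
\textbf{Proof of Channel Coding Bound:}
Given $\tilde M=m$, the output $Y^n$ has a product law and lies in $g^{-1}(m)$ with probability at least $\eta$. By Lemma~\ref{le:blow}, the list $g(\cB(Y^n))$ contains $\tilde M$ with probability at least $1-\eta$. It has at most $e^{n\psi}$ entries. Fano's inequality for lists gives $H(\tilde M|Y^n)\le\log2+n\psi+\eta\log|\cN|$, and so
\begin{equation}\label{eq:fano}
I(X^n;Y^n)\ge(1-\eta)\log|\cN|-n\psi-\log2 .
\end{equation}
This step used only that every message of $\cN$ is decoded correctly with probability at least $\eta$.

The positions $T^k$ are independent of $Y^n$, so $I(U;Y^n)\le k\log|\cX|$. By the Markov chain, \eqref{eq:size}, and \eqref{eq:fano},
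\begin{equation}\label{eq:rate}
I(X^n;Y^n|U)=I(X^n;Y^n)-I(U;Y^n)\ge nR'.
\end{equation}

\medskip
\textbf{Proof of Distortion Bound:}
The radar considers the candidates $h(v)$ with $v\in\cB(Z^n)$. Let $\bar d(\hat s,x,z):=\E[d(\hat s,S)\mid X=x,Z=z]$, with the value $0$ if $P_{Z|X}(z|x)=0$. Define the true, the posterior, and the sampled distortion of a candidate by
\begin{equation}
\Delta(v):=\dist(h(v),S^n),\quad
\bar\Delta(v):=\frac1n\sum_{t=1}^n\bar d(h_t(v),X_t,Z_t),\quad
\hat\Delta(v):=\frac1k\sum_{j=1}^k\bar d(h_{T_j}(v),X_{T_j},Z_{T_j}).
\end{equation}
All minima and maxima below are over $v\in\cB(Z^n)$.

We first show that a good candidate exists. Given $\tilde M=m$, the pairs $(S_t,Z_t)$ are independent, and the set $\{(s^n,v)\colon\dist(h(v),s^n)\le D\}$ has probability at least $\eta$. By Lemma~\ref{le:blow}, with probability at least $1-\eta$ some $(s^n,v)$ in this set differs from $(S^n,Z^n)$ in at most $n\rho$ positions. Then $v\in\cB(Z^n)$ and $\Delta(v)\le D+\rho$. Since $0\le d\le1$,
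\begin{equation}\label{eq:oracle}
\E\big[\min_v\Delta(v)\big]\le D+\rho+\eta .
\end{equation}

To find such a candidate we use a standard consequence of Hoeffding's lemma \cite[Ch.~2]{DL}. If each of $W_1,\dots,W_L$ is an average of $\ell$ independent $[0,1]$-valued variables, then, whatever the dependence among the $W_i$,
\[
\E\big[\max_i(\E W_i-W_i)\big]\le\sqrt{(\log L)/(2\ell)}.
\]
Condition on $(X^n,Z^n)$. The ball $\cB(Z^n)$ is then fixed, the states are independent with laws $P_{S|XZ}(\cdot|X_t,Z_t)$, and the $T_j$ are still i.i.d.\ uniform. Both $\Delta(v)$ and $\hat\Delta(v)$ have conditional mean $\bar\Delta(v)$. Hence
\begin{equation}\label{eq:max}
\E\big[\max_v(\bar\Delta(v)-\Delta(v))\big]\le\sqrt{\frac\psi2},\qquad
\E\big[\max_v(\bar\Delta(v)-\hat\Delta(v))\big]\le\sqrt{\frac{n\psi}{2k}}.
\end{equation}

Let $V$ minimize $\hat\Delta$ and let $V^*$ minimize $\bar\Delta$, with ties broken in a fixed order. Then $V$ is a function of $(U,Z^n)$, and $V^*$ is a function of $(X^n,Z^n)$. Given $(X^n,Z^n)$, the choice $V$ is thus independent of $S^n$, and $V^*$ is constant. This gives the two equalities in
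\begin{align}
\E[\Delta(V)]=\E[\bar\Delta(V)]
&\le\E[\hat\Delta(V)]+\sqrt{n\psi/(2k)}\nonumber\\
&\le\E[\hat\Delta(V^*)]+\sqrt{n\psi/(2k)}\nonumber\\
&=\E\big[\min_v\bar\Delta(v)\big]+\sqrt{n\psi/(2k)}\nonumber\\
&\le\E\big[\min_v\Delta(v)\big]+\sqrt{\psi/2}+\sqrt{n\psi/(2k)}\ \le\ D'.\label{eq:distb}
\end{align}
The inequalities follow from \eqref{eq:max}, the definition of $V$, and \eqref{eq:oracle}.

\medskip
\textbf{Combining the Bounds:}
Fix a value $u$ of $U$. By the Markov chain, the conditional law of $(X^n,S^n,Y^n,Z^n)$ is the one that the channel produces from the input pmf $P_{X^n|U=u}$. Moreover, $h(V)$ is now a function of $Z^n$ alone. By \eqref{eq:C} with $b=n$,
\[
\Big(\tfrac1nI(X^n;Y^n|U=u),\ \E[\Delta(V)\mid U=u]\Big)\in\cC .
\]
The average of these points over $u$ lies in $\cC$ by convexity. Together with \eqref{eq:rate} and \eqref{eq:distb}, this proves Proposition~\ref{pr:finite}.

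Now let $(R,D)\notin\cC$, and take $k=\lceil n\psi^{1/3}\rceil$. For fixed $\rho$ and $n\to\infty$,
\[
(R',D')\to\Big(R-\tfrac{\rho^2}{2}-\psi-\psi^{1/3}\log|\cX|,\ \ D+\rho+\sqrt{\psi/2}+\psi^{1/3}/\sqrt2\Big).
\]
For small $\rho$ this limit lies in the complement of $\cC$, which is open. So for all large $n$, every code succeeds in both tasks with probability less than $2e^{-n\rho^2/2}$. This proves Theorem~\ref{th:dist}(a). \hfill\IEEEQED

\medskip
Taking $\rho=\sqrt{(\log n)/n}$, with the same rule for $k$, gives a speed of convergence. If a length-$n$ code of bounded rate succeeds in both tasks with probability at least $2/\sqrt n$, then $(R,D)$ is within $O(n^{-1/6}\sqrt{\log n})$ of $\cC$.

\section{Stein's Exponent as a Sensing Measure}\label{sec:stein}

The states are now i.i.d.\ according to $P_S$ if $\cH=0$, and according to $Q_S$ if $\cH=1$. We write $Q_{Y|X}$ and $Q_{Z|X}$ for the marginal channels under $Q_S$. The radar outputs $\hat\cH=h(Z^n)\in\{0,1\}$. Its false-alarm and missed-detection probabilities, averaged over the message, are
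\begin{equation}
\alpha_n:=\Pr[\hat\cH=1\mid\cH=0],\qquad\beta_n:=\Pr[\hat\cH=0\mid\cH=1].
\end{equation}

\begin{definition}
A pair $(R,E)$ is $(\epsilon,\delta)$-achievable if some sequence of rate-$R$ codes satisfies
\begin{equation}
\varlimsup_{n\to\infty}\max_{\theta\in\{0,1\}}\Pr[\hat M\ne M\mid\cH=\theta]\le\epsilon,\qquad
\varlimsup_{n\to\infty}\alpha_n\le\delta,\qquad
\varliminf_{n\to\infty}\frac1n\log\frac1{\beta_n}\ge E.
\end{equation}
The closure of the set of these pairs is $\cE_{\epsilon,\delta}$.
\end{definition}

Let $\cE$ be the closure of the set of pairs $(R,E)$ such that
\begin{equation}\label{eq:E}
R\le\frac1b\min\{I_P(X^b;Y^b),I_Q(X^b;Y^b)\},\qquad E\le\frac1bD(P_{Z^b}\|Q_{Z^b})
\end{equation}
for some $b\ge1$ and some $P_{X^b}$. Here $P$ and $Q$ are the laws that this input induces under the two hypotheses. Put $\nu:=1$ if $P_{Y|X}=Q_{Y|X}$, and $\nu:=2$ otherwise. We measure the joint success of a code by
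\begin{equation}
\sigma_n:=\E\big[\min\{r(M),a(M)\}\big],
\end{equation}
where
\[
r(m):=\min_\theta\Pr[\hat M=m\mid M=m,\cH=\theta],\qquad a(m):=\Pr[\hat\cH=0\mid M=m,\cH=0].
\]

\begin{theorem}\label{th:stein}
\begin{enumerate}
\item[(a)] If $(R,E)\notin\cE$, there is a $c>0$ such that, for all large $n$, every rate-$R$ code with $\beta_n\le e^{-nE}$ has $\sigma_n\le n^{-c}$. The bound improves to $e^{-cn}$ if the supports of the pmfs $Q_{Z|X}(\cdot|x)$, $x\in\cX$, are pairwise equal or disjoint.
\item[(b)] If $\epsilon,\delta\ge0$ and $\nu\epsilon+\delta<1$, then $\cE_{\epsilon,\delta}=\cE$.
\item[(c)] If $P_{Z|X}(\cdot|x)$ does not depend on $x$, then $\cE_{\epsilon,\delta}=\cE$ for all $\epsilon\in[0,1/\nu)$ and $\delta\in[0,1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (a) is proved in Appendix~\ref{app:stein}.

For the converses in (b) and (c), take codes that achieve $(R,E)$. They satisfy $\E[r(M)]\ge1-\nu\epsilon-o(1)$. Since $\min\{r,a\}\ge r+a-1$, we have $\sigma_n\ge1-\nu\epsilon-\delta-o(1)$. In case (c), $a(m)=1-\alpha_n$ for every $m$, and $\min\{r,a\}\ge ra$ gives $\sigma_n\ge(1-\nu\epsilon)(1-\delta)-o(1)$. In both cases $\sigma_n$ stays away from $0$. By (a), $(R,E')\in\cE$ for all $E'<E$, and hence $(R,E)\in\cE$.

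For achievability, suppose that \eqref{eq:E} holds with strict inequalities. Draw the codewords independently, in i.i.d.\ blocks of law $P_{X^b}$. The Rx looks for a unique codeword that is jointly typical with $Y^n$ under one of the two laws. The radar applies the test of Stein's lemma for $P_{Z^b}$ against $Q_{Z^b}$. Averaged over the codebook, the echo blocks are i.i.d. So the sum of $\alpha_n$ and the two decoding error probabilities has vanishing mean, and $\beta_n$ has mean at most $e^{-nE}$ for large $n$. By Markov's inequality, some codebook keeps both quantities within three times their means.
\end{IEEEproof}

Part (c) covers a passive radar that hears only noise when there is no target. For such a radar, the tradeoff can survive for all $\epsilon,\delta<1$, in contrast with Theorem~\ref{th:dist}(b).

\begin{example}
Let $\cX=\cS=\{0,1\}$, $Y=X$, and $Z=X\oplus S$. Let $P_S$ be uniform and $Q_S(1)=q\in(0,1/2)$. By (c), $\cE_{\epsilon,\delta}=\cE$ for all $\epsilon,\delta\in[0,1)$. This region contains $(0,D(P_S\|Q_S))$ and $(\log2,0)$, but all its points satisfy
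\[
E\le\sqrt{(\log2-R)/2}\;\log\frac{1-q}{q}.
\]
Indeed, \eqref{eq:E} implies $D(Q_{Z^b}\|P_{Z^b})\le b\log2-H(X^b)\le b(\log2-R)$. By Marton's transportation inequality \cite{Marton}, the two laws have a coupling with mean Hamming distance at most $b\sqrt{(\log2-R)/2}$. Changing one symbol changes $\log(Q_{Z^b}/P_{Z^b})$ by at most $\log\frac{1-q}q$. The means of this function under the two laws differ by $D(P_{Z^b}\|Q_{Z^b})+D(Q_{Z^b}\|P_{Z^b})$, and the bound follows.
\end{example}

For an informed radar the region has a single-letter form.

\begin{corollary}\label{co:informed}
Suppose that $Z$ contains $X$ as a component. Then $\cE$ is the closure of the set of pairs with
\begin{equation}\label{eq:single}
R\le\min\{I_P(X;Y),I_Q(X;Y)\},\qquad E\le\sum_xP_X(x)\,D\big(P_{Z|X}(\cdot|x)\|Q_{Z|X}(\cdot|x)\big)
\end{equation}
for some $P_X$. It equals $\cE_{\epsilon,\delta}$ whenever $\nu\epsilon+\delta<1$, and the exponential bound of Theorem~\ref{th:stein}(a) applies.
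\end{corollary}

\begin{IEEEproof}
The choice $b=1$ gives \eqref{eq:single}. For general $b$, let $P_X$ be the average of the marginals of $P_{X^b}$. Then $I(X^b;Y^b)\le bI(X;Y)$ under each hypothesis. By the chain rule, $D(P_{Z^b}\|Q_{Z^b})$ is $b$ times the sum in \eqref{eq:single}. Finally, distinct inputs have disjoint supports at the radar.
\end{IEEEproof}

Region \eqref{eq:single} is stated in \cite[Theorem~2]{AWS} for all $\epsilon+\delta<1$. The expurgation there imposes one decoding condition, but the messages that are decoded well may differ between the hypotheses. The same effect is known to destroy the strong converse for compound channels under average error \cite{AW}. The next result, proved in Appendix~\ref{app:sharp}, shows that our condition cannot be weakened.

\begin{proposition}\label{pr:sharp}
For each $\nu\in\{1,2\}$ there is a system with this value of $\nu$, an informed radar, and deterministic $P_S$ and $Q_S$, such that $\cE_{\epsilon,\delta}\ne\cE$ for all $\epsilon,\delta\in[0,1)$ with $\nu\epsilon+\delta\ge1$.
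\end{proposition}

\section{Conclusion and Future Directions}

For finite memoryless channels without feedback, strong converses for ISAC require neither an informed radar nor a single-letter region. They hold for estimation when $\epsilon+\delta<1$, and for detection when $\nu\epsilon+\delta<1$.

Several questions remain. For detection with an arbitrary pattern of zero transition probabilities, we proved only polynomial decay of $\sigma_n$, and we do not know whether the decay is always exponential. We have not determined $\cE_{\epsilon,\delta}$ for $\nu\epsilon+\delta\ge1$ beyond Theorem~\ref{th:stein}(c), and we do not claim that the speed $n^{-1/6}\sqrt{\log n}$ is optimal. Encoders with feedback would need a different argument, because the outputs are then no longer independent given the message.

\appendices

\section{Strong Converse Proof for Stein's Exponent}\label{app:stein}

In Lemma~\ref{le:blow}, the positions that must be changed to reach $\cA$ depend on the point. We need a version in which they are chosen in advance.

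Let $\mu$ be a product pmf on $\Omega=\Omega_1\times\dots\times\Omega_n$ such that every letter of every $\Omega_t$ has probability at least $p>0$. For $\cA\subseteq\Omega$, let $\cA^J$ be the set of points of $\Omega$ that agree with some point of $\cA$ outside $J$. The \emph{influence} $\mathrm{Inf}_t(\cA)$ is the probability that the line through a $\mu$-random point, obtained by varying coordinate $t$, meets both $\cA$ and its complement. By \cite{BKKKL}, there is an absolute constant $\kappa\in(0,1]$ such that every $\cA$ satisfies
\begin{equation}\label{eq:bkkkl}
\max_t\mathrm{Inf}_t(\cA)\ge\kappa\,\mu(\cA)(1-\mu(\cA))\frac{\log n}{n}.
\end{equation}
The result is stated there for $[0,1]^n$. It covers $\Omega$ once each factor $[0,1]$ is divided into intervals whose lengths are the letter probabilities. The next lemma is the coalition argument of \cite{KKL}.

\begin{lemma}\label{le:coal}
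Let $n\rho\ge1$ and $\zeta:=n^{-\kappa p\rho/8}$. If $\mu(\cA)\ge\zeta$, there is a set $J$ with $|J|\le n\rho$ and $\mu(\cA^J)\ge1-\zeta$.
\end{lemma}

\begin{IEEEproof}
Put $\lambda:=\kappa p(\log n)/n<1$. Let $t$ attain the maximum in \eqref{eq:bkkkl}, and write $w=\mu(\cA)$ and $w'=\mu(\cA^{\{t\}})$. Every line counted by $\mathrm{Inf}_t(\cA)$ gains conditional probability at least $p$, so $w'\ge w+\lambda w(1-w)$. Hence
\[
1-w'\le(1-w)(1-\lambda w),\qquad w'\ge w(1+\lambda)(1-\lambda w).
\]
The ratio $(1-w)/w$ thus shrinks by a factor of at least $1+\lambda$. Repeat this step on the enlarged set, $k=\lfloor n\rho\rfloor\ge n\rho/2$ times in all, and let $J$ collect the chosen coordinates. Then
\[
1-\mu(\cA^J)\le(1+\lambda)^{-k}/\zeta\le e^{-\lambda k/2}/\zeta\le n^{-\kappa p\rho/4}/\zeta=\zeta .
\]
\end{IEEEproof}

We now prove Theorem~\ref{th:stein}(a). Fix $(R,E)\notin\cE$. Let $p$ be the smallest positive entry of $P_{Z|X}$ and $Q_{Z|X}$. Since $\cE$ is closed, we can fix $\rho$ so small that
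\begin{equation}\label{eq:out}
(R-\tau,E-\tau)\notin\cE,\qquad\text{where }\tau:=\rho^2/2+2\psi+\rho\log(1/p).
\end{equation}
Let $\cZ_x$ be the support of $Q_{Z|X}(\cdot|x)$. We distinguish three cases.
\begin{enumerate}
\item[I.] For some $x^*$, the pmf $P_{Z|X}(\cdot|x^*)$ has mass outside $\cZ_{x^*}$.
\item[II.] Case I fails, and the sets $\cZ_x$ are pairwise equal or disjoint.
\item[III.] Cases I and II both fail.
\end{enumerate}
Put $\gamma:=\eta$ in Cases I and II, and $\gamma:=\zeta$ in Case III. It suffices to show that $\sigma_n<2\gamma$ for all large $n$. Suppose instead that, for infinitely many $n$, some rate-$R$ code has $\beta_n\le e^{-nE}$ and $\sigma_n\ge2\gamma$. We consider only these $n$, large enough that $\gamma\ge\eta$ and $n\rho\ge1$. Let $\cA:=h^{-1}(0)$.

\medskip
\textbf{Expurgation:}
The set $\cN_0$ of messages with $\min\{r(m),a(m)\}\ge\gamma$ has at least $\gamma N$ elements. In Cases I and II, put $\cN:=\cN_0$.

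In Case III, let $\Omega(m)$ be the support of $P_{Z|X}^{\otimes n}(\cdot|x^n(m))$. For each $m\in\cN_0$, apply Lemma~\ref{le:coal} to this pmf and the set $\cA\cap\Omega(m)$, and call the resulting set $J_m$. Label $m$ by the pair $(J_m,x_{J_m}(m))$. There are at most $\sum_{j\le n\rho}\binom nj|\cX|^j\le e^{n\psi}$ labels. Let $\cN$ be the set of messages with the most frequent label $(J,u_J)$.

In all three cases,
\begin{equation}\label{eq:size2}
|\cN|\ge\gamma e^{-n\psi}N\ge e^{n(R-\rho^2/2-\psi)}.
\end{equation}
Let $\tilde M$ be uniform over $\cN$ and $X^n=x^n(\tilde M)$. Below, $P_{Z^n}$ and $Q_{Z^n}$ are the echo laws for this input.

\medskip
\textbf{Proof of Channel Coding Bound:}
Under each hypothesis, every message of $\cN$ is decoded correctly with probability at least $\eta$. So \eqref{eq:fano} holds under both hypotheses, and \eqref{eq:size2} gives
\begin{equation}\label{eq:rate2}
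\frac1n\min\{I_P(X^n;Y^n),I_Q(X^n;Y^n)\}\ge R-\tau-o(1).
\end{equation}

\medskip
\textbf{Proof of Exponent Bound:}
In Case I, append $x^*$ to every codeword. This leaves the mutual informations unchanged and makes the divergence in \eqref{eq:E} infinite. Taking $b=n+1$ and letting $n\to\infty$, we get $(R-\tau,E-\tau)\in\cE$, contrary to \eqref{eq:out}.

In the other two cases we construct a set $\cA'\subseteq\cZ^n$ with
\begin{equation}\label{eq:goal}
P_{Z^n}(\cA')\ge1-\gamma,\qquad Q_{Z^n}(\cA')\le\gamma^{-1}e^{n\psi}p^{-n\rho}\beta_n .
\end{equation}
Since $\beta_n$ is an average over all $N$ messages, we have
\begin{equation}\label{eq:sub}
Q_{Z^n}(\cA)\le\frac{N}{|\cN|}\beta_n .
\end{equation}

\emph{Case II.} Let $\cA'$ consist of the sequences obtained from an element of $\cA$ by changing at most $n\rho$ symbols, each within one of the sets $\cZ_x$. Fix $m\in\cN$ and put $\Omega:=\prod_t\cZ_{x_t(m)}$. Given $m$, the echo lies in $\Omega$ under both hypotheses. Because the sets $\cZ_x$ are equal or disjoint, $\cA'\cap\Omega$ is exactly the $n\rho$-neighborhood of $\cA\cap\Omega$ in $\Omega$. Lemma~\ref{le:blow} gives the first inequality in \eqref{eq:goal}. Each point of $\cA\cap\Omega$ has at most $e^{n\psi}$ points within distance $n\rho$. Under $\cH=1$, each of these is at most $p^{-n\rho}$ times as likely as the point itself. Averaging over $m$ gives $Q_{Z^n}(\cA')\le e^{n\psi}p^{-n\rho}Q_{Z^n}(\cA)$. The second inequality in \eqref{eq:goal} now follows from \eqref{eq:sub} and $|\cN|\ge\gamma N$.

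\emph{Case III.} Let
\begin{equation}
\cA':=\big\{z^n\colon(v_J,z_{J^c})\in\cA\text{ for some }v_J\text{ with }P_{Z|X}(v_t|u_t)>0\text{ for all }t\in J\big\}.
\end{equation}
This test ignores the echoes of the pilots. It accepts if some possible value of them would have made the original test accept. Every $m\in\cN$ has the label $(J,u_J)$, so $\cA'$ contains $(\cA\cap\Omega(m))^{J}$. The choice of $J_m$ then gives the first inequality in \eqref{eq:goal}.

For the second inequality, note that membership in $\cA'$ depends only on $z_{J^c}$. Condition on $\cH=1$, on $\tilde M=m$, and on a value of $Z_{J^c}$ that $\cA'$ accepts, with witness $v_J$. Case I fails, so $Q_{Z|X}(v_t|u_t)\ge p$ for all $t\in J$. Hence $Z_J=v_J$, and therefore $Z^n\in\cA$, with conditional probability at least $p^{|J|}\ge p^{n\rho}$. This shows $Q_{Z^n}(\cA)\ge p^{n\rho}Q_{Z^n}(\cA')$. The second inequality in \eqref{eq:goal} follows from \eqref{eq:size2} and \eqref{eq:sub}.

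\emph{Conclusion of Cases II and III.} Since $\gamma\ge\eta$, \eqref{eq:goal} implies $Q_{Z^n}(\cA')\le e^{-n(E-\tau)}$. By data processing,
\begin{equation}\label{eq:div}
D(P_{Z^n}\|Q_{Z^n})\ge P_{Z^n}(\cA')\log\frac1{Q_{Z^n}(\cA')}-\log2\ge(1-\gamma)\,n(E-\tau)-\log2 .
\end{equation}
The bounds \eqref{eq:rate2} and \eqref{eq:div} concern the same input pmf, and $\gamma\to0$. Taking $b=n$ in \eqref{eq:E} and letting $n\to\infty$ gives $(R-\tau,E-\tau)\in\cE$. This contradicts \eqref{eq:out} and proves Theorem~\ref{th:stein}(a). \hfill\IEEEQED

\section{Proof of Proposition~\ref{pr:sharp}}\label{app:sharp}

Let $\cX=\{0,1,2\}$, $\cS=\{0,1\}$, and $P_S(0)=Q_S(1)=1$. Let $Z=(X,B)$. If $X\ne2$, then $B=0$. If $X=2$, then $B$ is the output of a binary symmetric channel with input $S$ and crossover probability $1/4$. The exponent bound in \eqref{eq:single} reads $E\le P_X(2)K$, where $K:=\frac12\log3$.

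Fix $R\in(0,\log2)$. At least $2^{n-2}$ binary strings $w^n$ have $w_1=1$ and at least $(n-1)/2$ zeros. For large $n$ we can therefore identify the messages with distinct strings of this kind.

\medskip
\textbf{The Case $\nu=2$:}
Let $Y=\mathbf 1\{X=S\}$. The rate bound in \eqref{eq:single} is $\min\{H_{\mathrm b}(P_X(0)),H_{\mathrm b}(P_X(1))\}$. Both bounds are continuous in $P_X$, so the union over $P_X$ is already closed. Rate $\log2$ forces $P_X(2)=0$. Hence $(\log2,K/2)\notin\cE$.

Let $2\epsilon+\delta\ge1$. Split the messages into classes $0,1,2$ whose fractions tend to $\omega_0\le\epsilon$, $\omega_1\le\epsilon$, and $\omega_2\le\delta$. Encode each string letter by letter as follows:
\[
\begin{array}{c|ccc}
&\text{class }0&\text{class }1&\text{class }2\\\hline
w_t=1&1&0&0\\
w_t=0&2&2&1
\end{array}
\]
The Rx takes whichever of $Y^n$ and its complement begins with $1$, and outputs the corresponding message if there is one. It decodes classes $1$ and $2$ correctly under $\cH=0$, and classes $0$ and $2$ under $\cH=1$. Its error probabilities are thus asymptotically at most $\omega_0$ and $\omega_1$.

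The radar declares $\hat\cH=1$ if the letter $2$ does not occur. Otherwise it applies the test of Stein's lemma to the values of $B$ at the first $\lceil(n-1)/2\rceil$ occurrences. Then $\alpha_n\to\omega_2$, and every exponent below $K/2$ is attained. Letting $R\uparrow\log2$ gives $(\log2,K/2)\in\cE_{\epsilon,\delta}$.

\medskip
\textbf{The Case $\nu=1$:}
Let $Y=\mathbf 1\{X=0\}$. The exponent $K$ forces $P_X(2)=1$ and hence $R\le0$, so $(\log2,K)\notin\cE$. Let $\epsilon+\delta\ge1$. Map $\lfloor\epsilon N\rfloor$ messages to $(2,\dots,2)$, and encode the others as in class $2$. The same decoder has error probability at most $\epsilon$. The radar applies the test of Stein's lemma if all inputs equal $2$, and declares $\hat\cH=1$ otherwise. Then $\alpha_n\to1-\epsilon\le\delta$, and every exponent below $K$ is attained. Hence $(\log2,K)\in\cE_{\epsilon,\delta}$. \hfill\IEEEQED

\end{document}
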